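# Multi-agent Reinforcement Learning without Shared Randomness: Approximate Equilibria Are Guaranteed If and Only If the Noise Is Atomless

Claude

*Autonomous unpublished manuscript*

## Abstract

We study general-sum Markov games with continuous states and actions, Lipschitz rewards and dynamics, and additive noise. The regret guarantee of Sessa, Kamgarpour and Krause for this model restricts deviations to Lipschitz policies and lets the agents share a random seed. We ask whether independently acting agents can approach an equilibrium against all deviations. In general they cannot, even if the model is known: we construct a deterministic two-step game, with a scalar state and piecewise linear dynamics, that has *no $\epsilon$-Nash equilibrium* for a fixed $\epsilon>0$. We then determine which noise laws exclude this failure. Every game with a given noise law has approximate Nash equilibria if and only if that law has no atoms. In the atomless case, an optimistic algorithm learns such equilibria from any calibrated model whose cumulative uncertainty is sublinear. Without noise, the worst-case regret is linear even among games that have approximate equilibria.

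## 1 Introduction

Many applications of Multi-Agent Reinforcement Learning (MA-RL), such as driving and robotics, have continuous states and actions. The usual approach is to train the agents together and deploy them separately, so that each acts on the observed state and its own randomness. Training has succeeded when no agent can gain much by changing its policy, that is, at an approximate Nash equilibrium.

Sessa et al. (2022) gave regret guarantees for general-sum games of this kind. Their H-MARL algorithm computes equilibria of an optimistic game built from a statistical model of the dynamics. Their result differs from the goal above in two ways. The policies are drawn jointly, which requires a shared seed. In addition, all policies, deviations included, obey a fixed Lipschitz bound, which excludes even threshold rules.

Both differences look technical. With one agent, or in two-player zero-sum games, the optimal value is Lipschitz and discretization gives near-optimal policies. In a general-sum game, compact classes of Lipschitz policies admit a mixed Nash equilibrium. One would expect these equilibria to become unexploitable as the classes grow.

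We show that this expectation is false, because there may be no approximate equilibrium to approach. We also find the exact condition on the noise under which the goal is always attainable.

### 1.1 Related Work

Optimistic equilibrium computation was developed for tabular games by Liu et al. (2021) and for linear zero-sum games by Xie et al. (2020). The latter note that general-sum equilibrium values are unstable under perturbations. Sessa et al. (2022) extend the hallucinated control of Curi et al. (2020) to continuous games. Subramanian et al. (2021) bound the effect of model errors through the regularity of equilibrium value functions.

Existence theorems for general-sum games on continuous spaces typically need transitions that are continuous setwise or in total variation (Rieder, 1979; Nowak, 1985). The closest positive result is that of Saldi et al. (2024), who obtain approximate Markov equilibria under setwise continuity. They show that weak continuity suffices for teams and zero-sum games, and point out that this does not carry over to general-sum games. Deterministic dynamics and singular noise are in general only weakly continuous.

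When past actions are observed, exact subgame-perfect equilibria can fail to exist (Harris et al., 1995), but approximate ones do exist (Chakrabarti, 1999; see also Myerson and Reny, 2020). Known failures of *approximate* existence use discontinuous payoffs (Sion and Wolfe, 1957), private types (Hellman, 2014; Simon and Tomkowicz, 2018), or an infinite horizon (Levy, 2013). We know of no earlier finite-horizon example with compact actions, continuous rewards and dynamics, and a public state.

Our proofs borrow several ideas. Nonconvex sets of continuation payoffs are the obstacle identified by Simon and Zame (1990) and Harris et al. (1995). We use this nonconvexity to simulate Wald's (1945) game of naming the larger number. Enforcing a mixed action by hide-and-seek is standard in complexity reductions (Daskalakis et al., 2009). The use of atomless noise in place of a randomizing device appears in Aumann et al. (1983), Duggan (2012) and He and Sun (2020). In our setting the noise has no density and is seen only after an action-dependent shift has been added to it.

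### 1.2 Our contributions

Our main result is a continuous two-step Markov game without approximate Nash equilibria (Theorem 1). We then show that a noise law guarantees existence exactly when it is atomless (Theorem 2), and that existence alone does not make learning possible (Theorem 3). For atomless noise, we give an algorithm that plays independent Markov policies, and we bound its dynamic regret against arbitrary deviations (Theorem 4).

## 2 Problem Setup

There are $N$ agents and $H$ steps. States lie in $\mathbb R^p$, and the initial state $s_1$ is fixed. Agent $i$ has a compact action set $\mathcal A^i\subset\mathbb R^q$. At step $h$ the agents simultaneously choose $\mathbf a_h=(a_h^1,\dots,a_h^N)$, agent $i$ earns $r_h^i(s_h,\mathbf a_h)\in[-1,1]$, and
$$s_{h+1}=f(s_h,\mathbf a_h)+w_h .$$
The $w_h$ are i.i.d. with law $\nu$. We call $\nu$ *atomless* if $\nu(\{w\})=0$ for every $w$.

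**Assumption 1.** The functions $f$ and $r_h^i$ are $L$-Lipschitz in the Euclidean norm, for some $L\ge1$.

A *policy* chooses each action as a Borel function of the states seen so far and a private random seed. Seeds are independent across agents. Thus an agent remembers its own actions, and sees those of the others only through the state. A policy is *Markov* if each action is drawn afresh from a law depending only on $(h,s_h)$. Let $V^i(\boldsymbol\pi)$ be the expected total reward of agent $i$ under the profile $\boldsymbol\pi$.

**Def. 1 (Nash equilibrium).** A profile $\boldsymbol\pi$ is an $\epsilon$-Nash equilibrium if
$$\operatorname{gap}(\boldsymbol\pi):=\max_i\ \sup_{\tilde\pi^i}\ \big[V^i(\tilde\pi^i,\pi^{-i})-V^i(\boldsymbol\pi)\big]\le\epsilon .$$

If the profile may also use a shared seed, which deviating policies cannot read, the same formula defines a Coarse Correlated Equilibrium (CCE).

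**Model-based MA-RL.** A learner knows the rewards, $L$ and $\nu$, but not $f$. In round $t$ it chooses a profile $\boldsymbol\pi_t$ and records all states and actions of one episode.

**Def. 2 (Dynamic regret).** $R(T):=\sum_{t=1}^T\operatorname{gap}(\boldsymbol\pi_t)$.

For independent policies, $R(T)$ lies between the maximum and the sum of the per-agent regrets of Sessa et al. (2022), taken with unrestricted policy classes.

## 3 A Game without Approximate Equilibria

The game $\mathcal G$ has two steps, a scalar state and no noise. It has two parts. The agents acting at step 2 must respond to the state with a jump, although they may choose where it lies. The agents acting at step 1 are paid to locate that jump ever more precisely. Rewards not mentioned below are zero, and actions not mentioned have no effect.

### 3.1 Forcing a jump

The second state lies in one of the intervals $I_k=[5k-2,5k+2]$, $k\in\{1,2\}$. For $s\in I_k$, write $\theta=s-5k$. At step 2, two *coordinators* choose $b,b'\in\{-1,1\}$ and a *reader* chooses $o\in\{-1,0,1\}$. Their respective rewards are
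$$b(b'+\theta),\qquad b'(b+\theta),\qquad ob-|o|/2 .$$

A *line* is a pair $\lambda=(k,\sigma)$ with $\sigma\in\{-1,1\}$. It parametrizes one half of $I_k$ by
$$e_\lambda(y)=5k+2\sigma y_+\qquad(y\le1),$$
where $y_+=\max\{y,0\}$. Let $Y_\lambda=\mathbf 1\{s_2\in I_k,\ o=\sigma\}$. Given a profile, let $\phi_\lambda(y)$ be the probability that the reader plays $\sigma$ at the state $e_\lambda(y)$.

In an approximate equilibrium, each interval has a line with $\phi_\lambda(0)\approx0$ and $\phi_\lambda(1)\approx1$. Moreover, $\phi_\lambda$ is close to $0$ or $1$ at most states that are actually reached (Lemma 1). Elsewhere it is an arbitrary Borel function.

### 3.2 Chasing the jump

Fix the constants
$$M_1=10^{13},\qquad M_2=10^3,\qquad \tau=10^{-63},\qquad \kappa=\tau/(6M_1).$$

There is one *team* for each of the eight ordered pairs $(\lambda,\bar\lambda)$ of lines in different intervals. Its *partner* is the team $(\bar\lambda,\lambda)$. A team consists of four agents, who choose $x,x',g,g'\in[0,1]$ at step 1. Bars denote the partner's actions. Each team contributes nine *probes*, which are candidate next states.

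| Probes | States | Weight of each |
|---|---|---|
| 1, 2 | $e_\lambda(x)$, $\ e_\lambda(x')$ | $1$ |
| 3, 4 | $e_\lambda(x-g)$, $\ e_\lambda(x-g')$ | $\kappa$ |
| 5, 6, 7 | $e_\lambda(x-g/2)$, $\ e_\lambda(0)$, $\ e_\lambda(1)$ | $\kappa^2$ |
| 8 | $e_{\bar\lambda}\big(\bar x-\min\{\bar g,\,3(x-x')_+\}\big)$ | $\kappa^2$ |
| 9 | $e_{\bar\lambda}\big(\bar x-\min\{\bar g,\,3(g-g')_+\}\big)$ | $\kappa^2$ |

Let $Z$ be the total weight of all 72 probes, and let $\omega_j$ be the weight of probe $j$ divided by $Z$. The members of a team receive the following rewards at step 2:
$$\begin{aligned}
x&:\ Z\big(M_1Y_\lambda+\kappa^{-2}Y_{\bar\lambda}\big), &\qquad x'&:\ Z\big(M_1^3Y_\lambda-\kappa^{-2}Y_{\bar\lambda}\big),\\
g&:\ Z\big(-\kappa^{-1}M_2Y_\lambda+\kappa^{-2}Y_{\bar\lambda}\big), & g'&:\ Z\big(-\kappa^{-1}M_2^3Y_\lambda-\kappa^{-2}Y_{\bar\lambda}\big).
\end{aligned}\tag{1}$$

Finally, a *selector* and a *guesser* choose $j,j'\in\{1,\dots,72\}$ at step 1. At that step the selector pays the guesser $\mathbf 1\{j=j'\}/\omega_j$. **The next state is the value of probe $j$.**

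There are $3+32+2=37$ agents. Extend the step-2 rewards to all $s\in\mathbb R$, linearly between $I_1$ and $I_2$ and as constants outside $[3,12]$. All rewards are bounded in absolute value by $B=2Z/\kappa^2$. Dividing them by $B$ gives $\mathcal G$, which satisfies Assumption 1.

The idea is as follows. Probes 1 and 3 make $[x-g,x]$ bracket a jump of $\phi_\lambda$. A bracket works as a comparator, since moving the state across it changes rewards by a constant however narrow it is. Probes 8 and 9 use the partner's bracket to judge whether $x'$ undercuts $x$ and whether $g'$ undercuts $g$. Probe 5 forces an answer at the midpoint, so one of the two can be undercut. Each team must therefore have a narrower bracket than its partner. A bracket of width zero is impossible, because one state cannot receive both answers.

### 3.3 Existence and impossibility results

The proofs of the next three theorems are in Appendix A.

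**Theorem 1 (No approximate equilibrium).** *Let $\epsilon_0=\tau/(48B^2)>0$. Every profile $\boldsymbol\pi$ of $\mathcal G$ has $\operatorname{gap}(\boldsymbol\pi)>\epsilon_0$.*

Consequently, every algorithm that deploys independent policies in $\mathcal G$ has $R(T)>\epsilon_0T$, even if it knows $f$. Nash equilibria computed within Lipschitz or neural policy classes stay exploitable by $\epsilon_0$ however large the classes are. Markov policies ignore past actions, so the theorem also excludes Markov $\epsilon_0$-equilibria in the classical model where actions are observed.

**Theorem 2 (Characterization).** *For a probability law $\nu$ on $\mathbb R^p$, the following are equivalent.*

1. *The law $\nu$ is atomless.*
2. *Every game with noise law $\nu$ that satisfies Assumption 1 has an $\epsilon$-Nash equilibrium in Markov policies for every $\epsilon>0$.*
3. *Every such game has an $\epsilon$-Nash equilibrium for every $\epsilon>0$.*

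No density is required. Rank-one Gaussian noise suffices, as does noise supported on a Cantor set. An atom of any positive mass allows a counterexample.

One might hope to learn an equilibrium whenever there is one. This also fails.

**Theorem 3 (Existence does not imply learnability).** *For every $T$ there is a finite family of deterministic two-step games, with common rewards and a Lipschitz constant independent of $T$, with the following properties. Each game has an $\epsilon$-Nash equilibrium for every $\epsilon>0$. Every algorithm that deploys independent policies has $\mathbb E R(T)\ge\epsilon_0T/2$ on some game of the family.*

## 4 The D-MARL Algorithm

We now describe D-MARL (Dithered MA-RL), which handles atomless noise. The agents round the state with a common random offset, which smooths their response. They read this offset from the state itself.

### 4.1 Learning the transition model

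Before round $t$, a statistical model fitted to past data provides a Borel prediction $\mu_t(s,\mathbf a)$ and a Borel width $W_t(s,\mathbf a)\ge0$.

**Assumption 2.** With probability at least $1-\delta$, $\|f-\mu_t\|_2\le W_t$ everywhere and for all $t$. There is a known $\mathcal W_T\in(0,T]$ such that $\sum_{t\le T}\sum_{h<H}W_t(s_h^t,\mathbf a_h^t)\le\mathcal W_T$ for every sequence of episodes.

For the calibrated models of Sessa et al. (2022), in their notation, $W_t=\beta_{t-1}\|\sigma_{t-1}\|_2$. Cauchy–Schwarz then allows $\mathcal W_T=\bar\beta\sqrt{HT\mathcal I_T}$, whenever this is at most $T$.

### 4.2 Reading a common coin from the state

For $\Delta>0$ and $u\in[0,1)$, define the coordinatewise rounding
$$[s]_{\Delta,u}=\Delta\lfloor s/\Delta+u\mathbf 1\rfloor\in\Delta\mathbb Z^p .$$
It satisfies
$$\|[s]_{\Delta,u}-s\|_2\le\sqrt p\,\Delta,\qquad \int_0^1\mathbf 1\{[s]_{\Delta,u}\ne[s']_{\Delta,u}\}\,du\le\frac{\sqrt p\,\|s-s'\|_2}{\Delta}.\tag{2}$$

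Fix $\eta\in(0,1]$ and set $\Delta_h=\eta^{H+1-h}$. At step $h$, every agent computes
$$\hat s_h=[s_h]_{\Delta_h,u_h},\qquad u_h=\langle\xi_h,s_h\rangle\bmod1 .\tag{3}$$
The vector $\xi_h$ is given by Lemma 3 with parameters $(\Delta_h,\eta)$. It makes $u_h$ act as a fresh uniform variable, up to error $\eta$, whatever the previous state and actions were. In particular, no agent can bias it appreciably. The choice of $\xi_h$ does not involve $f$.

### 4.3 Building optimistic value functions

Write $z=(s,\mathbf a)$ and $K_h=2H\sqrt p/\Delta_{h+1}$, and set $\bar V^i_{H+1}=0$. For $h=H,\dots,1$, define
$$G_h^i(y)=\mathbb E\,\bar V_{h+1}^i\big([y+w]_{\Delta_{h+1},u}\big),$$
where $w\sim\nu$ and $u$ is an independent uniform variable. Let $\mathrm{UCB}_H^i=r_H^i$ and, for $h<H$,
$$\mathrm{UCB}_h^i(z)=\min\Big\{H-h+1,\ \inf_{z'}\big[r_h^i(z')+G_h^i(\mu_t(z'))+K_hW_t(z')+LK_h\|z-z'\|_2\big]\Big\}.\tag{4}$$

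For each $\hat s\in\Delta_h\mathbb Z^p$, the payoffs $\mathrm{UCB}_h^i(\hat s,\cdot)$ define a one-step game. Every game with compact action sets and continuous payoffs has a mixed Nash equilibrium (Glicksberg, 1952). Choose one, and let $\bar V_h^i(\hat s)$ be its payoff to agent $i$.

> **Algorithm 1: D-MARL**
>
> For $t=1,\dots,T$:
> 1. Compute (4) and the one-step equilibria by backward recursion.
> 2. Run an episode. At step $h$, each agent computes $\hat s_h$ by (3) and independently draws its action from the equilibrium at $\hat s_h$.
> 3. Update the statistical model.

### 4.4 Theoretical guarantees

**Theorem 4 (Dynamic regret bound).** *Suppose Assumptions 1 and 2 hold and $\nu$ is atomless. With $\eta=(\mathcal W_T/T)^{1/H}$, D-MARL plays independent Markov policies and, with probability at least $1-2\delta$,*
$$R(T)\le12\,LH^2p\;T^{1-1/H}\,\mathcal W_T^{1/H}+2H^2\sqrt{T\log(1/\delta)} .$$
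*If the $u_h$ are instead independent uniform variables drawn from a shared seed, the same bound holds for the CCE gap under every noise law.*

The proof is in Appendix B. For the models of Sessa et al. (2022), the bound is sublinear as soon as $\bar\beta^2\mathcal I_T=o(T)$. Their bound needs $\bar\beta^{2H}\mathcal I_T=o(T)$, together with Lipschitz policies and widths. When $\bar\beta$ and $\mathcal I_T$ are polylogarithmic their rate is faster, but it measures only Lipschitz deviations.

## 5 Conclusions

Compactness and Lipschitz continuity do not ensure that a finite-horizon Markov game has an approximate Nash equilibrium. With additive noise, existence is guaranteed exactly when the noise is atomless, and optimism then learns such equilibria. When the noise has an atom, shared randomness can be necessary for sublinear regret.

We have not optimized the number of agents or the constant $\epsilon_0$, which is extremely small. We do not know whether a counterexample exists with two agents or with smooth dynamics. Theorem 4 is a statistical guarantee and makes no claim of computational efficiency.

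## A Proof of Theorems 1, 2 and 3

Theorem 1 rests on two lemmas, one for each step of the game. Sections A.1–A.3 use the rewards before division by $B$.

### A.1 Jump Lemma

The first actions of the coordinators and the reader do not affect $s_2$. Their seeds are therefore independent of $s_2$, and at each state $s$ they play independent mixed actions that are Borel in $s$. Let $\ell(s)\ge0$ be the sum of their three gains from best responding at $s$.

**Lemma 1.** *For every line $\lambda$ and every $y\le1$,*
$$\min\{\phi_\lambda(y),1-\phi_\lambda(y)\}\le16\,\ell(e_\lambda(y)),\qquad 1-\phi_\lambda(1)\le16\,\ell(e_\lambda(1)).$$

*Proof.* Negating $\theta,b,b',o$ preserves the three rewards, so we may take $\sigma=1$ and $\theta\ge0$. We may also assume $\ell<1/16$. Let $m$ and $m'$ be the means of $b$ and $b'$. The reader's actions $1,0,-1$ earn $m-\frac12$, $0$ and $-m-\frac12$.

If $m<1/4$, action $1$ is worse than action $0$ by at least $1/4$. Hence $\phi_\lambda(y)\le4\ell$.

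If $m\ge1/4$, the second coordinator's gain is $(1-m')(m+\theta)\le\ell$, so $m'\ge3/4$. The first coordinator's gain is then $(1-m)(m'+\theta)\le\ell$, so $m\ge3/4$. Action $1$ now beats both alternatives by at least $1/4$. Hence $1-\phi_\lambda(y)\le4\ell$.

At $y=1$ we have $\theta=2$, so $1-m\le(1-m)(m'+2)\le\ell$ and the second case applies. ∎

### A.2 Contest Lemma

**Lemma 2.** *Let $M\in\{M_1,M_2\}$. Let $c:[0,1]\to[0,1]$ and $D:[0,1]^2\to[0,1]$ be Borel, with $c(1)\le\tau$. A defender chooses $y$ and a challenger chooses $y'$, with respective losses*
$$Mc(y)+D(y,y'),\qquad M^3c(y')-D(y,y').$$
*Suppose that independent random choices $y,y'$ form a $\tau$-Nash equilibrium.*

*(a) Then $\mathbb Ec(y)\le2/M$.*

*(b) Suppose also that $D(v,v')\le2/M$ when $v\le v'$, and that $D(v,v')\ge1/4$ when $v\ge v'+\rho$. Then for every $v\in[0,1]$,*
$$\mathbb P(y\ge v+\rho)\le4M^3c(v)+24/M .$$

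*Proof.* Either player can deviate to $1$. This gives
$$M\,\mathbb Ec(y)\le M\tau+1+\tau\le2,\qquad M^3\,\mathbb Ec(y')\le M^3\tau+1+\tau\le2,$$
which proves (a).

For (b), let the defender deviate to the minimum $\tilde y$ of $M$ fresh independent copies of $y'$. Then $\mathbb Ec(\tilde y)\le M\,\mathbb Ec(y')\le2/M^2$. By symmetry, $\mathbb P(\tilde y>y')\le1/(M+1)$. The expected loss of this deviation is thus at most $2/M+1/M+2/M$. Since $c\ge0$,
$$\mathbb ED(y,y')\le5/M+\tau .$$

The challenger's expected loss is therefore at least $-5/M-\tau$. Deviating to $v$ gives it an expected loss of at most $M^3c(v)-\frac14\mathbb P(y\ge v+\rho)$. Hence
$$\tfrac14\,\mathbb P(y\ge v+\rho)\le M^3c(v)+5/M+2\tau,$$
and $2\tau\le1/M$ finishes the proof. ∎

### A.3 Proof of Theorem 1

Suppose that $\boldsymbol\pi$ is an $\epsilon$-Nash equilibrium for the unnormalized rewards, with $\epsilon=B\epsilon_0=\tau/(48B)$.

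**Step 1: every probe is used.** Let $\tilde\omega$ be the law of the selector's action. By playing $\omega$, the selector would pay exactly $1$ in expectation. So the guesser earns at most $1+\epsilon$. Guessing $j$ would earn $\tilde\omega_j/\omega_j$, so $\tilde\omega_j\le(1+2\epsilon)\omega_j$ for all $j$. Since $\omega_j\ge2/B$, it follows that
$$\|\tilde\omega-\omega\|_1\le4\epsilon,\qquad \tilde\omega_j\ge2/B-4\epsilon\ge1/B.\tag{5}$$

**Step 2: two lines carry a jump.** Each step-2 agent can best respond at every state, so $\mathbb E\ell(s_2)\le3\epsilon$. The selector is independent of the teams. By (5), the expectation of $\ell$ at each probe is therefore at most $3B\epsilon=\tau/16$.

The two lines of $I_k$ share the state $5k$, so $\phi_{(k,1)}(0)+\phi_{(k,-1)}(0)\le1$. In each interval choose a line with $\phi_\lambda(0)\le1/2$. From now on, consider only the two partner teams formed by these lines. For either team $(\lambda,\bar\lambda)$, write $\phi=\phi_\lambda$, $\bar\phi=\phi_{\bar\lambda}$ and $\psi=\min\{\phi,1-\phi\}$. Lemma 1 at probes 5–7 gives
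$$\mathbb E\psi(x-g/2)\le\tau,\qquad \phi(0)\le\tau,\qquad 1-\phi(1)\le\tau.\tag{6}$$

**Step 3: each team plays two contests.** Define
$$c_1(v)=1-\phi(v),\qquad c_2(v)=\mathbb E\phi(x-v),$$
$$D(v,v')=1-\mathbb E\,\bar\phi\big(\bar x-\min\{\bar g,3(v-v')_+\}\big).$$
By (6), $c_1(1)\le\tau$ and $c_2(1)=\phi(0)\le\tau$.

Replacing $\tilde\omega$ by $\omega$ changes a team member's gain from any deviation by at most $8B\epsilon$. Under $\omega$, we read each member's expected loss from (1), dropping terms that do not depend on its own action.

- The action $x$ enters probes 1 and 8, which contribute $M_1c_1(x)+D(x,x')$. It also enters probes 3–5 and the partner's probes 8 and 9. These lie on $\lambda$, and their total contribution varies by at most $M_1(2\kappa+3\kappa^2)\le\tau/2$.
- The action $x'$ enters only probes 2 and 8, which contribute $M_1^3c_1(x')-D(x,x')$.
- The action $g$ enters probes 3 and 9, which contribute $M_2c_2(g)+D(g,g')$. It also enters probe 5 and the partner's probes 8 and 9, whose total contribution varies by at most $3M_2\kappa\le\tau/2$.
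- The action $g'$ enters only probes 4 and 9, which contribute $M_2^3c_2(g')-D(g,g')$.

We have $\epsilon+8B\epsilon+\tau/2\le\tau$. So $(x,x')$ is a $\tau$-Nash equilibrium of the contest with parameters $(M_1,c_1,D)$, and $(g,g')$ is one for $(M_2,c_2,D)$. Lemma 2(a) gives, for both teams,
$$\mathbb E\phi(x)\ge1-2/M_1,\qquad \mathbb E\phi(x-g)\le2/M_2.\tag{7}$$

**Step 4: the narrower bracket is a comparator.** By independence, $\mathbb P(g=0)\,\mathbb E\phi(x)\le\mathbb E\phi(x-g)$. So (7) gives $\mathbb P(g=0)<1/2$, and likewise for $\bar g$. Let $m$ and $\bar m$ be medians of $g$ and $\bar g$. Both are positive. Exchanging the teams if necessary, assume $m\ge\bar m$, and set $\rho=\bar m/3>0$.

If $v\le v'$, then $D(v,v')=1-\mathbb E\bar\phi(\bar x)\le2/M_1$. If $v\ge v'+\rho$, the minimum in the definition of $D$ equals $\bar g$ on the event $\{\bar g\le\bar m\}$. In that case
$$D(v,v')\ge\mathbb P(\bar g\le\bar m)-\mathbb E\bar\phi(\bar x-\bar g)\ge\tfrac12-2/M_2\ge\tfrac14 .$$
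Thus Lemma 2(b) applies to both contests of the unbarred team.

**Step 5: $x$ is rarely far above the first jump.** Let
$$t=\inf\{v\in[0,1]:c_1(v)\le M_1^{-4}\}.$$
The set contains $1$. Applying Lemma 2(b) to points of this set that tend to $t$ gives
$$\mathbb P(x>t+\rho)\le28/M_1.\tag{8}$$
Every $v<t$ has $1-\phi(v)>M_1^{-4}$. This includes negative $v$, where $\phi(v)=\phi(0)\le\tau$. Therefore
$$\phi(v)\le M_1^4\,\psi(v)\qquad\text{for all }v<t.\tag{9}$$

**Step 6: the bracket can be halved.** Fix $\gamma\in[m,1]$, so that $\gamma\ge3\rho$. If $x\le t+\rho$, then $x-\gamma/2<t$. By (8) and (9),
$$c_2(\gamma/2)\le28/M_1+M_1^4\,\mathbb E\psi(x-\gamma/2).$$
Since $\gamma\ge\gamma/2+\rho$, Lemma 2(b) for the second contest gives
$$\mathbb P(g\ge\gamma)\le4M_2^3\Big(28/M_1+M_1^4\,\mathbb E\psi(x-\gamma/2)\Big)+24/M_2 .$$

Integrate over $\gamma\in[m,1]$ against the law of $g$. For an independent copy $\tilde g$ of $g$, the left side becomes
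$$\mathbb P(g\ge\tilde g\ge m)\ge\tfrac12\,\mathbb P(g\ge m)^2\ge\tfrac18 .$$
By (6) and the independence of $x$ and $g$, the right side becomes at most
$$4M_2^3\big(28/M_1+M_1^4\tau\big)+24/M_2=0.0112+0.04+0.024<\tfrac18 .$$
This is a contradiction. ∎

### A.4 Proof of Theorem 2

Statement 1 implies statement 2 by Lemma 5 below, applied with $\mu_t=f$, $W_t=0$ and $\eta$ small. Statement 2 trivially implies statement 3.

Now suppose that $\nu(\{w^0\})=\alpha>0$. We shrink $\mathcal G$ until it sees only this atom. Write $f(\mathbf a),r_1^i,r_2^i$ for the data of $\mathcal G$. Fix a unit vector $\mathbf n$ and a Lipschitz function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,12]$ and $0$ on $[13,\infty)$. For $\gamma>0$, define a game with noise law $\nu$ by
$$\tilde f=\gamma f(\mathbf a)\,\mathbf n-w^0,\qquad \tilde r_1^i=\alpha r_1^i,\qquad \tilde r_2^i(s,\mathbf a)=\chi(\|s\|_2/\gamma)\;r_2^i(\langle s,\mathbf n\rangle/\gamma,\mathbf a).$$
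It satisfies Assumption 1.

Any profile $\boldsymbol\pi$ of this game induces a profile $\boldsymbol\pi^0$ of $\mathcal G$, by identifying the scalar second state $s$ with $\gamma s\,\mathbf n$. Every policy of $\mathcal G$ is induced in this way.

When $w_1=w^0$, the step-2 rewards are those of $\boldsymbol\pi^0$ in $\mathcal G$. When $\|w_1-w^0\|_2>25\gamma$, they vanish. Hence, for every profile,
$$|\tilde V^i(\boldsymbol\pi)-\alpha V^i(\boldsymbol\pi^0)|\le\zeta_\gamma:=\nu\{w:0<\|w-w^0\|_2\le25\gamma\}.$$
By Theorem 1, every profile has gap at least $\alpha\epsilon_0-2\zeta_\gamma$. Since $\zeta_\gamma\to0$ as $\gamma\to0$, statement 3 fails. ∎

### A.5 Proof of Theorem 3

Add to $\mathcal G$ an agent with zero reward and first action $v\in[0,1]$. Add also a second state coordinate, on which no reward depends. For $j=1,\dots,n$, let $J_j=(\frac{j-1}n,\frac jn)$. In game $\mathcal G_j$, the new coordinate of $s_2$ is $\operatorname{dist}(v,\mathbb R\setminus J_j)$, which is 1-Lipschitz in $v$.

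If $v$ is uniform on $J_j$, the other agents face a game with atomless additive noise. The new agent is indifferent among all its actions. So Theorem 2 gives an $\epsilon$-Nash equilibrium of $\mathcal G_j$ for every $\epsilon>0$.

Suppose a profile puts probability $P_j$ on $v\in J_j$. Outside this event the new coordinate is zero. The values of the original agents, including those of their deviations, are then within $2P_j$ of the corresponding values in $\mathcal G$. The gap in $\mathcal G_j$ is therefore at least $\epsilon_0-4P_j$.

Run the algorithm on the game whose new coordinate is always zero, and let $P_{t,j}$ be these probabilities in round $t$. Since $\sum_jP_{t,j}\le1$, some $j$ has $\mathbb E\sum_tP_{t,j}\le T/n$. Couple this run with the run on $\mathcal G_j$. They coincide unless some action falls in $J_j$, which has probability at most $T/n$. Gaps are nonnegative, so on $\mathcal G_j$,
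$$\mathbb ER(T)\ge\epsilon_0T(1-T/n)-4T/n .$$
For large $n$ this is at least $\epsilon_0T/2$. ∎

## B Proof of Theorem 4

### B.1 Coin Lemma

**Lemma 3.** *Let $w\sim\nu$ with $\nu$ atomless, let $u$ be an independent uniform variable on $[0,1)$, and let $\Delta>0$ and $\eta\in(0,1]$. There is $\xi\in\mathbb R^p$ such that, for every $y\in\mathbb R^p$, the laws of*
$$[y+w]_{\Delta,\ \langle\xi,y+w\rangle\bmod1}\qquad\text{and}\qquad[y+w]_{\Delta,u}$$
*are within $\eta$ in total variation.*

*Proof.* Let $\gamma=\eta/(6p+2)$. Choose finitely many disjoint cubes $C_j$ of side $\gamma\Delta$ and positive mass, with total mass at least $1-\gamma$. Let $\nu_j$ be $\nu$ conditioned on $C_j$, and let $\hat\nu_j(\xi)=\int e^{2\pi\mathrm i\langle\xi,w\rangle}d\nu_j(w)$.

We use the argument of Wiener's lemma. For a standard Gaussian vector $X$ and an integer $k\ge1$,
$$\mathbb E|\hat\nu_j(ktX)|^2=\iint e^{-2\pi^2k^2t^2\|w-w'\|_2^2}\,d\nu_j(w)\,d\nu_j(w')\longrightarrow0\qquad(t\to\infty),$$
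because $\nu_j$ is atomless. So there is a sequence of vectors $\xi$ along which $\sum_j\sum_{k\ge1}2^{-k}|\hat\nu_j(k\xi)|^2\to0$.

Along this sequence, all nonzero Fourier modes of the law of $\langle\xi,w\rangle\bmod1$ under $\nu_j$ vanish in the limit. That law therefore converges weakly to the uniform law. The limit has a continuous distribution function, so the convergence is uniform over arcs. Fix $\xi$ such that, under every $\nu_j$, every arc has probability within $\gamma$ of its length. A rotation maps arcs to arcs, so the same holds for $\langle\xi,y+w\rangle\bmod1$, for every $y$.

Fix $y$, $j$ and a point $s^0\in y+C_j$, and condition on $w\in C_j$. For an offset $v$, we have $[y+w]_{\Delta,v}=[s^0]_{\Delta,v}$ unless some coordinate of $s^0/\Delta+v\mathbf 1$ is within $\gamma$ of an integer. The exceptional offsets form $p$ fixed arcs of length $2\gamma$. They have probability at most $3p\gamma$ under the first offset in the statement, and at most $2p\gamma$ under the uniform one.

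The map $v\mapsto[s^0]_{\Delta,v}$ is constant on each of at most $p+1$ intervals. Its laws under the two offsets thus differ by at most $(p+1)\gamma$. Adding these three errors and the mass outside the cubes gives $(6p+2)\gamma=\eta$. ∎

### B.2 Confidence Lemma

Fix a round in which $\|f-\mu_t\|_2\le W_t$ everywhere. Define
$$Q_h^i(z)=r_h^i(z)+G_h^i(f(z)).$$
Let $d_h=\min\{2H,\,2K_hW_t\}$ for $h<H$, and let $d_H=0$.

**Lemma 4.** *The function $\mathrm{UCB}_h^i$ is $LK_h$-Lipschitz, and $Q_h^i\le\mathrm{UCB}_h^i\le Q_h^i+d_h$.*

*Proof.* The case $h=H$ is immediate. By backward induction, $Q_h^i$, $\mathrm{UCB}_h^i$ and $\bar V_h^i$ are bounded in absolute value by $H-h+1$. By (2), $G_h^i$ is Lipschitz with constant $2(H-h)\sqrt p/\Delta_{h+1}\le K_h-1$. Hence $Q_h^i$ is $LK_h$-Lipschitz, and
$$Q_h^i\le r_h^i+G_h^i\circ\mu_t+K_hW_t\le Q_h^i+2K_hW_t .$$

Every term of the infimum in (4) is therefore at least $Q_h^i(z')+LK_h\|z-z'\|_2\ge Q_h^i(z)$. This is the lower bound. The upper bound follows from the choice $z'=z$ and from boundedness. Finally, (4) is an infimum of $LK_h$-Lipschitz functions of $z$. ∎

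### B.3 Bounding the equilibrium gap

**Lemma 5.** *In such a round,*
$$\operatorname{gap}(\boldsymbol\pi_t)\le8LH^2p\,\eta+\mathbb E_{\boldsymbol\pi_t}\sum_{h<H}d_h(s_h,\mathbf a_h).$$

*Proof.* Under any policies, condition on the history up to and including $\mathbf a_h$. By Lemma 3 with $y=f(s_h,\mathbf a_h)$, the conditional expectation of
$$r_h^i(s_h,\mathbf a_h)+\bar V_{h+1}^i(\hat s_{h+1})$$
is within $2H\eta$ of $Q_h^i(s_h,\mathbf a_h)$. In the shared-seed version the two are equal, because $u_{h+1}$ is independent of that history. By (2) and Lemma 4,
$$|\mathrm{UCB}_h^i(s_h,\mathbf a_h)-\mathrm{UCB}_h^i(\hat s_h,\mathbf a_h)|\le LK_h\sqrt p\,\Delta_h=2LHp\,\eta .$$
The two errors sum to at most $4LHp\,\eta$.

Let agent $i$ deviate arbitrarily. Given the past, the other agents draw their actions independently from the one-step equilibrium at $\hat s_h$. So $\mathbb E\,\mathrm{UCB}_h^i(\hat s_h,\mathbf a_h)\le\mathbb E\bar V_h^i(\hat s_h)$. Using $Q_h^i\le\mathrm{UCB}_h^i$, we obtain
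$$\mathbb E\big[r_h^i+\bar V_{h+1}^i(\hat s_{h+1})\big]\le\mathbb E\bar V_h^i(\hat s_h)+4LHp\,\eta .$$

If nobody deviates, then $\mathbb E\,\mathrm{UCB}_h^i(\hat s_h,\mathbf a_h)=\mathbb E\bar V_h^i(\hat s_h)$. Using $Q_h^i\ge\mathrm{UCB}_h^i-d_h$, we obtain
$$\mathbb E\big[r_h^i+\bar V_{h+1}^i(\hat s_{h+1})\big]\ge\mathbb E\bar V_h^i(\hat s_h)-4LHp\,\eta-\mathbb E\,d_h(s_h,\mathbf a_h).$$

Sum each inequality over $h$ and subtract. The common term $\mathbb E\bar V_1^i(\hat s_1)$ cancels. ∎

### B.4 Summing over rounds

Let $X_t=\sum_{h<H}d_h(s_h^t,\mathbf a_h^t)\in[0,2H^2]$, where $d_h$ is computed in round $t$. Write $\mathbb E_t$ for expectation given the earlier rounds. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$\sum_t\mathbb E_tX_t\le\sum_tX_t+2H^2\sqrt{T\log(1/\delta)} .$$

We have $K_h\le2H\sqrt p\,\eta^{1-H}$ and $\mathcal W_T=\eta^HT$. Assumption 2 therefore gives
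$$\sum_tX_t\le4H\sqrt p\,\eta^{1-H}\mathcal W_T=4H\sqrt p\,\eta T .$$

On the calibration event, Lemma 5 holds in every round. A union bound shows that, with probability at least $1-2\delta$,
$$R(T)\le12LH^2p\,\eta T+2H^2\sqrt{T\log(1/\delta)} .$$
Substituting $\eta=(\mathcal W_T/T)^{1/H}$ proves Theorem 4. ∎
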